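# On the Number of Feasible Trajectories Needed to Approximate Controlled Invariants of Draining Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal robust controlled invariant of a continuous-time monotone system can be approximated from inside by the lower closure of finitely many feasible trajectories. This paper asks how many are needed for a precision $\varepsilon$. We consider Lipschitz systems in dimension $n\ge2$, with a box constraint and an interval of disturbances, that are *draining*: a positively weighted sum of the states decays exponentially under every input. Treating the boundary of the invariant as a Pareto front gives the bound $O(\varepsilon^{-(n-1)})$. We prove that $O(\varepsilon^{-(n-3/2)}\log(1/\varepsilon))$ trajectories always suffice, and that for $n\ge3$ this exponent cannot be lowered. For every compact input set without a least element, a fixed control-state monotone system needs $\Omega(\varepsilon^{-(n-3/2)}/\log^2(1/\varepsilon))$ trajectories. For control-state monotone systems with a least input, the sharp exponent is $n-2$.

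## 1. Introduction

A controlled invariant is a set of states in which a system can be kept forever by a suitable input. The largest one inside a constraint set describes exactly where safe operation is possible (Aubin, 2009; Blanchini and Miani, 2008). It is rarely known in closed form, so the size of a description with a prescribed precision is a basic measure of any method that computes it.

For continuous-time monotone systems with lower-closed constraints and an interval of disturbances, Wafo Wembe and Saoud (2024) describe invariants by *feasible trajectories*. These respect the constraints and end below one of their earlier states. The lower closure of such a trajectory is a robust controlled invariant, and Algorithm 1 of that paper accumulates these closures. The authors view the boundary of the maximal invariant as a Pareto front. They do not bound the number of trajectories.

A Pareto front in dimension $n$ is described to precision $\varepsilon$ by $O(\varepsilon^{-(n-1)})$ points. A trajectory is a curve, so one may hope to save a whole dimension. We determine the saving for draining Lipschitz systems with a box constraint. For $n\ge3$, the worst case over control-state monotone systems depends on the input set as follows.

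| Input set | Trajectories needed in the worst case |
|---|---|
| has a least element | $\Theta(\varepsilon^{-(n-2)})$ |
| has no least element | $\varepsilon^{-(n-3/2)}$, up to logarithmic factors |

Thus two incomparable inputs already cost half a dimension, and no larger input set costs more. The lower bounds hold for every rule by which Algorithm 1 might select its initial states and inputs.

**Related work:** Invariants generated by one trajectory were introduced in discrete time by Sadraddini and Belta (2016), who bound the length of that trajectory under a disturbance margin. Saoud and Arcak (2023) combine many such trajectories using Pareto front search (Legriel et al., 2010). The exponent $n-1$ comes from the standard grid argument for Pareto sets (Papadimitriou and Yannakakis, 2000). More recently, Galarza-Jimenez et al. (2026) build safety certificates for monotone systems from trajectories, Sonmez et al. (2026) iterate on finite lower sets, and Liu et al. (2026) bound the number of samples needed to estimate reachable sets. We know of no earlier lower bound on the number of feasible trajectories, and of no upper bound better than the grid bound.

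Several classical ideas enter the proofs. Away from the constraints, the boundary of a viability kernel consists of trajectories (Quincampoix, 1992; De Doná and Lévine, 2013), which makes the exponent $n-2$ natural. Our general upper bound uses star-shaped cells around finitely many targets, a device from the study of parallel sets (Kneser, 1951) and transport rays (Caravenna, 2011). Its logarithm is the usual cost of rounding a fractional cover (Lovász, 1975).

Sections 2 and 3 fix the setting. Section 4 states the bounds, and Section 5 revisits the coupled tanks example. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is the maximum norm, and $\mathcal B_\rho(x)$ is the closed ball of radius $\rho$ around $x$. The vector of ones is $\mathbf 1$, and $\mathrm{cl}$ denotes closure. A Metzler matrix is one whose off-diagonal entries are nonnegative. Unindexed constants $c,C>0$ may change from line to line and never depend on $\varepsilon$.

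### 2.2 Partial orders

Vectors are ordered componentwise and signals pointwise. For $S\subseteq\mathbb R^n_{\ge0}$, the lower closure ${\downarrow}S$ is the set of nonnegative vectors lying below some point of $S$. The set $S$ is lower-closed if ${\downarrow}S=S$.

An antichain is a set of pairwise incomparable points. It has at most one point on each line parallel to an axis. Also, an antichain in $[0,1]^n$ meets at most $n(1+1/\rho)^{n-1}$ of the cubes $\rho(k+[0,1)^n)$, $k\in\mathbb Z^n$, because it meets at most one cube on each diagonal $k+\mathbb Z\mathbf 1$.

### 2.3 Continuous-time control systems

Let $n\ge2$, and let $\Sigma$ be the system
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n_{\ge0},\quad u\in U,\quad d\in D. \tag{1}$$
Here $U\subset\mathbb R^m$ is nonempty and compact, and $D=[d_{\min},d_{\max}]$. Signals are measurable. Solutions are assumed to be unique, to exist for all $t\geq0$ and to remain in $\mathbb R^n_{\ge0}$. The state constraint is $X=[0,1]^n$. Other boxes with lower corner $0$ reduce to this one by scaling.

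## 3. Draining monotone systems and preliminaries on feasibility

### 3.1 Draining monotone systems

The system is *state monotone* (SM) if its solutions are nondecreasing in the initial state and in the disturbance. It is *control-state monotone* (CSM) if they are also nondecreasing in the input. For Lipschitz dynamics, CSM holds when each $f_i$ is nondecreasing in $u$, in $d$ and in $x_j$ for $j\ne i$ (Angeli and Sontag, 2003).

For an SM system the worst disturbance is $d_{\max}$. We put $g(x,u)=f(x,u,d_{\max})$. A *trajectory* will mean a solution $\Phi(\cdot,x,\mathbf u)$ of $\dot x=g(x,u)$.

**Definition 1.** An SM system is *draining*, with constants $L,\lambda>0$ and $w\ge\mathbf 1$, if $g$ is continuous and $L$-Lipschitz in $x$, and the linear form $\sigma(x)=w^\top x$ satisfies
$$\sigma(g(x,u))\le-\lambda\,\sigma(x)\qquad\text{for all }x\ge0,\ u\in U. \tag{2}$$
We write $\omega=\sigma(\mathbf 1)$.

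Examples are stable positive linear systems without inflow, and networks of linearly leaking tanks in which the input redirects the flows. The weighted total decreases, but a single tank may still overflow.

### 3.2 Preliminaries on feasibility

A subset of $X$ is a *robust controlled invariant* if each of its points has an input that keeps the solution in that subset under all disturbances. Call a trajectory *safe* if it stays in $X$ for all $t\ge0$, and let $K$ be the set of initial states of safe trajectories. By monotonicity, $K$ is lower-closed and is the maximal robust controlled invariant. We do not assume that $K$ is closed.

Following Wafo Wembe and Saoud (2024), a trajectory $\gamma:[0,T]\to X$ is *feasible* if $\gamma(T)\le\gamma(t)$ for some $t<T$. For draining systems, this notion captures every safe state.

**Lemma 1.** Let $\Sigma$ be draining.

1. We have $\|g(x,u)\|\le L\|x\|$, and every $x\ge0$ with $\sigma(x)\le1$ belongs to $K$.
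2. Every feasible trajectory extends to a safe one. Every safe trajectory is feasible on $[0,T]$ for all large $T$.

**Definition 2.** A point $z$ *serves* a point $x$ at precision $\varepsilon$ if $x\le z+\varepsilon\mathbf 1$. We denote by $N(\varepsilon)$ the least number of feasible trajectories whose points serve all of $K$.

Equivalently, the lower closure of these trajectories is within Hausdorff distance $\varepsilon$ of $K$. Algorithm 1 of Wafo Wembe and Saoud (2024) adds one trajectory for each successful feasibility test. Any run that attains precision $\varepsilon$ therefore makes at least $N(\varepsilon)$ successful tests. By Lemma 1, we may count safe trajectories instead of feasible ones.

## 4. Bounds on the number of feasible trajectories

### 4.1 The exponent $n-2$

With a least input, it is enough to start on the facets of the box.

**Proposition 1.** Let $\Sigma$ be a draining CSM system, and suppose that $U$ has a least element. Then
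$$N(\varepsilon)\le 2n\bigl(1+\lceil\omega^{L/\lambda}/\varepsilon\rceil\bigr)^{n-2}.$$
Suitable initial states can be found by bisection on the facets of $X$, using $O(\varepsilon^{-(n-2)}\log(1/\varepsilon))$ feasibility tests.

No strongly coupled system does better, unless its invariant is dense in the box.

**Proposition 2.** Let $\Sigma$ be draining, with $\mathrm{cl}(K)\ne X$. Suppose that some irreducible Metzler matrix $A$ satisfies
$$g(x',u)-g(x,u)\ge A(x'-x)\qquad\text{for all }0\le x\le x',\ u\in U.$$
Then $N(\varepsilon)\ge c\,\varepsilon^{-(n-2)}$ for all small $\varepsilon$.

Both propositions apply to $\dot x=Ax$ when $A$ is irreducible, Metzler and Hurwitz and has a positive row sum. Indeed, a left Perron vector gives (2), and the closed set $K$ does not contain $\mathbf 1$. One example is
$$\dot x_1=-x_1+2x_n,\qquad \dot x_2=-x_2+x_1/4,\qquad \dot x_i=-x_i+x_{i-1}\quad(i\ge3).$$

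### 4.2 An upper bound for arbitrary input sets

With several minimal inputs, trajectories on the boundary of $K$ can branch and merge, and the argument for Proposition 1 fails. Half a dimension can still be saved.

**Theorem 3.** Every draining SM system satisfies
$$N(\varepsilon)\le C\,\varepsilon^{-(n-3/2)}\log(1/\varepsilon)\qquad\text{for }0<\varepsilon\le1/2,$$
where $C$ depends only on $n,L,\lambda$ and $w$.

The relevant length is $\sqrt\varepsilon$. On a cube of this size, freezing the state in $g$ changes trajectories by $O(\varepsilon)$. For the frozen dynamics, the boundary of $K$ can be followed along straight segments that overlap little on average. The proof uses $K$ to choose these segments. It bounds the size of the best description and does not provide a search procedure.

**Remark 1.** Neither the box constraint nor condition (2) can simply be dropped. Let $\Delta=\{x\ge0:\sum_i x_i\le1\}$. Consider either

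- $\dot x=-x$ with constraint set $\Delta$, or
- $\dot x_i=\min(x_i,1)\min(\sum_jx_j-1,1)$ with constraint set $X$.

In both cases $K=\Delta$, and each safe trajectory lies below its initial state. A point of $\Delta$ serves a point of the top facet only if their distance is at most $n\varepsilon$. Hence $N(\varepsilon)\ge c\,\varepsilon^{-(n-1)}$.

### 4.3 A matching lower bound

Let $n\ge3$, and suppose that $U$ has no least element. By compactness, every element of $U$ lies above a minimal one, so there are two distinct minimal elements $u^+$ and $u^-$. Put
$$b_\pm(u)=\max\bigl(0,\max_i(u_i-u_i^\pm)\bigr),\qquad b_0=\min_{u\in U}\max(b_+(u),b_-(u)).$$
On $U$, the function $b_\pm$ vanishes only at $u^\pm$, so $b_0>0$. The functions $\alpha=\min(1,b_-/b_0)$ and $\beta=\min(1,b_+/b_0)$ are continuous and nondecreasing. They satisfy
$$1\le\alpha+\beta\le2\ \text{ on }U,\qquad(\alpha,\beta)(u^+)=(1,0),\qquad(\alpha,\beta)(u^-)=(0,1).$$

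Let $\phi:\mathbb R\to\mathbb R_{\ge0}$ be 1-Lipschitz and vanish outside $(0,1/100)$. Write $s=x_1+\dots+x_{n-1}$, and define $\Sigma_\phi$ by
$$
\begin{aligned}
\dot x_1&=-3x_1+\alpha(u)(x_1+x_2),\\
\dot x_2&=-3x_2+\beta(u)(x_1+x_2),\\
\dot x_i&=-2x_i\qquad(3\le i\le n-1),\\
\dot x_n&=-x_n+4s+\phi(x_1-x_2).
\end{aligned}\tag{3}
$$
This system is CSM, since $4s+\phi(x_1-x_2)$ is nondecreasing in each coordinate. Moreover,
$$-2s\le\dot s\le-s,\qquad \phi(x_1-x_2)\le s. \tag{4}$$
It is therefore draining with $L=4n$, $\lambda=1/2$ and $w=(10,\dots,10,1)$, for every choice of $\phi$.

The inputs $u^\pm$ return a recirculated flow to tank 1 or to tank 2, and so they steer $x_1-x_2$. When tank $n$ is close to an unavoidable overflow, this difference must move quickly to where $\phi$ is small. A safe trajectory can then visit only a short stretch of the rest of the boundary.

**Lemma 2.** There are $c_n,B_n,\varepsilon_n>0$, depending only on $n$, with the following property. Let $\varepsilon\le\varepsilon_n$ and $\mu\ge B_n\varepsilon$. Suppose that $(0,1/100)$ contains disjoint open intervals of total length $\Lambda$ such that, for each of them, $\phi$

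- vanishes at the left endpoint,
- has integral at most $\varepsilon$ over the interval, and
- is at least $\mu$ on the middle third.

Then $\Sigma_\phi$ satisfies $N(\varepsilon)\ge c_n\Lambda\,\mu\,\varepsilon^{-(n-1)}$.

**Theorem 4.** Let $n\ge3$, and let $U$ be compact without a least element.

1. For every integer $r\ge1$, there is a fixed system (3), whose derivatives in $x$ of orders $0,\dots,r-1$ are Lipschitz, such that for all small $\varepsilon$
$$N(\varepsilon)\ge c\,\frac{\varepsilon^{-\left(n-2+\frac1{r+1}\right)}}{\log^2(1/\varepsilon)}.$$
For $r=1$ the exponent is $n-3/2$.
2. For every small $\varepsilon$, some system (3), depending on $\varepsilon$, satisfies $N(\varepsilon)\ge c\,\varepsilon^{-(n-3/2)}$, where $c$ depends only on $n$.

All systems (3) share the constants $L,\lambda,w$. By part 2, the uniform bound of Theorem 3 is therefore optimal up to its one logarithm. By part 1, no finite order of smoothness restores the exponent $n-2$. Combining the results of this section gives the following dichotomy.

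**Corollary 5.** Fix $n\ge3$ and a nonempty compact set $U$. Over draining CSM systems with input set $U$ and constraint set $[0,1]^n$,
$$
\max_\Sigma\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=
\begin{cases}n-2&\text{if $U$ has a least element,}\\ n-3/2&\text{otherwise.}\end{cases}
$$

## 5. Application to the coupled tanks

For $n=2$, Proposition 1 needs at most four trajectories at any precision. The coupled tanks of Wafo Wembe and Saoud (2024) are not Lipschitz on the axes, but a direct argument shows the same behavior. With the least input and the greatest disturbance, the model is
$$\dot x_1=-k\sqrt{x_1},\qquad\dot x_2=k(\sqrt{x_1}-\sqrt{x_2}),$$
with $k>0$ and constraint set $[0,30]\times[0,20]$.

Let $\zeta$ solve $\zeta'(x_1)=\sqrt{\zeta/x_1}-1$ with $\zeta(20)=20$. On $(20,30]$ we have $-1<\zeta'<0$, and numerically $\zeta(30)\approx18.9$. The trajectory from $(30,\zeta(30))$ follows the graph of $\zeta$ to $(20,20)$, after which both levels decrease. It is therefore feasible.

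A point of the box outside the lower closure of this trajectory lies strictly above the graph. Its trajectory cannot cross the graph, so it reaches $x_1=20$ with $x_2>20$. Larger inputs do not help, by monotonicity. Hence one feasible trajectory generates the maximal invariant exactly.

## 6. Conclusion

For draining Lipschitz CSM systems on a box in dimension $n\geq3$, feasible trajectories improve on a pointwise description of the Pareto front by one dimension when there is a least input. Otherwise they improve on it by half a dimension in the worst case. The lower bounds concern lower closures of trajectories. They do not cover richer descriptions, such as convex hulls or the optional enlargement by balls in Wafo Wembe and Saoud (2024). It remains open whether the logarithm in Theorem 3 is needed, and what the exact exponent is for smoother dynamics.

## Appendix A. A height function for the maximal invariant

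For $x\in\mathbb R^n$, define
$$V(x)=\inf_{z\in K}\max_i(x_i-z_i).$$
This function is 1-Lipschitz, and $V(x+h\mathbf 1)=V(x)+h$. Since $K$ is lower-closed, every $x\ge0$ satisfies
$$V(x)<0\ \Longrightarrow\ x\in K\ \Longrightarrow\ V(x)\le0. \tag{5}$$
Integrating along lines parallel to $\mathbf 1$ gives, for all $h,\rho>0$ and all $q$,
$$\mathrm{vol}\bigl(\{|V|\le h\}\cap\mathcal B_\rho(q)\bigr)\le C\,h\,\rho^{n-1}, \tag{6}$$
where $C$ depends only on $n$.

## Appendix B. Proofs

### Proof of Lemma 1

*Part 1.* Invariance of the orthant gives $g_i(x,u)\ge0$ whenever $x_i=0$. Together with (2), this gives $g(0,u)=0$, and hence the norm bound. Along any trajectory,
$$\|\gamma(t)\|\le\sigma(\gamma(t))\le e^{-\lambda t}\sigma(\gamma(0)). \tag{7}$$
So the trajectory is safe if $\sigma(\gamma(0))\le1$.

*Part 2.* Suppose that $\gamma(T)\le\gamma(t)$. Repeat forever the input used on $[t,T]$. By monotonicity, each repetition stays below the original arc, so the extension is safe.

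Conversely, let $\gamma$ be safe. Comparing $x$ with the point obtained by setting $x_i$ to zero gives $g_i(x,u)\ge-Lx_i$. A positive coordinate therefore stays positive, and the set of positive coordinates is constant from some time $t_0$ on. By (7), $\gamma(T)\le\gamma(t_0)$ for all large $T$. ∎

### Proof of Proposition 1

Let $\varphi_t$ be the flow of the least input. By monotonicity, $K=\{x:\varphi_t(x)\in X\text{ for all }t\ge0\}$, which is compact. It suffices to serve its maximal elements.

Put $k=\lceil\omega^{L/\lambda}/\varepsilon\rceil$. In each of the $2n$ facets of $X$, split the points of the grid $k^{-1}\mathbb Z^n$ into $(k+1)^{n-2}$ lines parallel to one axis. On each line, select the greatest grid point of $K$, if there is one. Bisection finds it in $O(\log k)$ tests.

Let $x$ be maximal in $K$. Lemma 1 gives $\sigma(x)\ge1$. Backward in time, $\sigma$ grows at least like $e^{\lambda t}$, while $\sigma\le\omega$ on $X$. The backward trajectory from $x$ therefore first meets a facet at a point $z$ after a time $t\in[0,\lambda^{-1}\log\omega]$. Then $z\in K$ and $x=\varphi_t(z)$.

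Round $z$ down to a grid point $z'$. This point lies in $K$ and in the same facet, so $z'\le q$ for a selected point $q$. Grönwall's inequality and monotonicity give
$$x\le\varphi_t(z')+k^{-1}e^{Lt}\mathbf 1\le\varphi_t(q)+\varepsilon\mathbf 1.\qquad∎$$

### Proof of Proposition 2

Lemma 1 gives $V(0)<0$. Since $\mathrm{cl}(K)\ne X$, (5) gives $V(\mathbf 1)>0$. Hence $V(q)=0$ at some interior point $q$ of the diagonal of $X$. Choose $\eta>0$ with $\mathcal B_{3\eta}(q)\subseteq X$. Let $\theta=\eta/L$, and let $\kappa>0$ be the least entry of $e^{\theta A}$. For $\varepsilon\le\eta/3$, put
$$S=\{p\in\mathcal B_\eta(q):-\varepsilon\le V(p)<0\}\subseteq K.$$
Every line parallel to $\mathbf 1$ through $\mathcal B_{\eta/3}(q)$ meets $S$ in a segment of length $\varepsilon$. Thus $\mathrm{vol}(S)\ge c\varepsilon$.

Suppose that $z\in K$ serves $p\in S$, and let $\mathbf u$ be a safe input for $z$. Put $p'=p-\varepsilon\mathbf 1\le z$ and $p''=p+2\varepsilon\mathbf 1$. By (5), $p''\notin K$. The difference $e(t)=\Phi(t,z,\mathbf u)-\Phi(t,p',\mathbf u)$ is nonnegative, so it satisfies $\dot e\ge Ae$. Hence $e(\theta)\ge\kappa\|z-p'\|\mathbf 1$. By Grönwall's inequality,
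$$\Phi(\theta,p'',\mathbf u)\le\Phi(\theta,z,\mathbf u)+\bigl(3\varepsilon e^{L\theta}-\kappa\|z-p'\|\bigr)\mathbf 1.$$
The trajectory from $p''\in\mathcal B_{2\eta}(q)$ stays in $X$ up to time $\theta$. If the bracket were nonpositive, this trajectory would be in $K$ at time $\theta$, contradicting $p''\notin K$. Therefore $\|z-p\|\le C\varepsilon$.

By Lemma 1 and (7), a safe trajectory has length at most $L\omega/\lambda$. Its $C\varepsilon$-neighborhood has volume $O(\varepsilon^{n-1})$. Since $N(\varepsilon)$ such neighborhoods cover $S$, the bound follows. ∎

### Proof of Theorem 3

All constants depend only on $n,L,\lambda,w$. It suffices to obtain precision $C\varepsilon$ for small $\varepsilon$, since we can then rescale $\varepsilon$ and use that $N$ is nonincreasing. Put $\rho=\sqrt\varepsilon$ and
$$
\begin{gathered}
\tau_0=4\omega+1,\qquad\theta_0=2\tau_0/\lambda,\qquad C_0=2+\tau_0(1+2L/\lambda),\\
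R=2C_0+2+L\theta_0,\qquad C_1=2+\tau_0+LR\theta_0.
\end{gathered}
$$
We assume that $(C_1+1)\varepsilon\le\rho$ and $\omega\varepsilon\le1/2$.

**Step 1: reduction to small cubes.** Let $G$ be the antichain of maximal elements of $K\cap\varepsilon\mathbb Z^n$. It serves $K$, and $|G|\le(1+1/\varepsilon)^{n-1}$. For $p\in G$ we have $p+\varepsilon\mathbf 1\notin K$. By (5) and Lemma 1,
$$|V(p)|\le\varepsilon,\qquad\sigma(p)\ge1/2. \tag{8}$$

Consider the points of $G$ whose $i$-th coordinate is within $R\rho$ of $0$ or $1$. Counting along lines parallel to another axis shows that there are at most $C(\rho/\varepsilon)\varepsilon^{-(n-2)}=C\varepsilon^{-(n-3/2)}$ of them. For every $i$, give each such point its own safe trajectory.

By Section 2.2, the other points of $G$ are covered by $C\rho^{-(n-1)}$ balls $\mathcal B_\rho(q)$ with $q\in G$ and $\mathcal B_{R\rho}(q)\subseteq X$. Since $\rho^{-(n-1)}\rho^{-(n-2)}=\varepsilon^{-(n-3/2)}$, it remains to prove the following claim for each such $q$.

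*Claim.* There are at most $C\rho^{-(n-2)}\log(1/\varepsilon)$ safe trajectories such that every point of $G\cap\mathcal B_\rho(q)$ is within $C\varepsilon$ of one of them.

**Step 2: frozen dynamics.** Let $\xi$ be a trajectory with input $\mathbf u$ that starts in $\mathcal B_{(2C_0+1)\rho}(q)$. Its speed in $X$ is at most $L$, so it stays in $\mathcal B_{R\rho}(q)\subseteq X$ for $t\le\theta_0\rho$. For these times,
$$\Bigl\|\xi(t)-\xi(0)-\int_0^tg(q,\mathbf u(t'))\,dt'\Bigr\|\le LR\theta_0\,\varepsilon. \tag{9}$$

Let $F$ be the convex hull of $g(q,U)$. By Lemma 1, (2) and (8), each $v\in F$ satisfies $\|v\|\le L$ and $\sigma(v)\le-\lambda/2$. Define
$$P_0=\{v/\sigma(v):v\in F\},\qquad P=P_0+\{e:\sigma(e)=0,\ \|e\|\le\rho\}.$$
The set $P_0$ is the section by the hyperplane $\{\sigma=1\}$ of the convex cone generated by $-F$. So $P$ is a compact convex subset of that hyperplane. Its elements have norm at most $1+2L/\lambda$, and they point backward in time.

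Put $\tau(x)=\sigma(x-q)+(2\omega+1)\rho$. Then $\rho\le\tau\le\tau_0\rho$ on $\mathcal B_{2\rho}(q)$. Let $Y$ be a finite $\varepsilon$-dense subset of $\{\tau=0\}\cap\mathcal B_{C_0\rho}(q)$. For $\tau(x)>0$, define
$$Y(x)=Y\cap(x-\tau(x)P).$$
We need two facts.

*(a) Segments can be tracked safely.* Let $x,x'\in\mathcal B_{C_0\rho}(q)$ satisfy $x=x'+\ell a$, with $a\in P$ and $0<\ell\le\tau_0\rho$. Put $h=V(x')+C_1\varepsilon$. Then some safe trajectory starts at $x-h\mathbf 1$ and passes within $C_1\varepsilon$ of every point of the segment from $x-h\mathbf 1$ to $x'-h\mathbf 1$. In particular,
$$V(x)\le V(x')+C_1\varepsilon. \tag{10}$$

To prove this, write $a=v/\sigma(v)+e$ as in the definition of $P$, and put $\theta=\ell/|\sigma(v)|\le\theta_0\rho$. Then $\theta v=-\ell a+\ell e$ and $\|\ell e\|\le\tau_0\varepsilon$. The vector $v$ is a finite convex combination of vectors $g(q,u)$. Fast periodic switching therefore gives an input with
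$$\Bigl\|\int_0^tg(q,\mathbf u(t'))\,dt'-tv\Bigr\|\le\varepsilon\qquad(0\le t\le\theta).$$
Start $\xi$ at $x-h\mathbf 1$ with this input. Since $|h|\le(C_0+1)\rho$, (9) applies and gives
$$\|\xi(t)-(x-(t/\theta)\ell a-h\mathbf 1)\|<C_1\varepsilon\qquad(0\le t\le\theta).$$
Hence $V(\xi(\theta))<V(x')-h+C_1\varepsilon=0$. So $\xi(\theta)\in K$, and $\xi$ has a safe continuation.

*(b) A nearly optimal segment exists.* For each $x\in\mathcal B_{2\rho}(q)$, some $y\in Y(x)$ satisfies
$$V(y)\le V(x)+(C_1+2)\varepsilon. \tag{11}$$

To prove this, put $h=V(x)+\varepsilon$. The point $x-h\mathbf 1$ lies in $\mathcal B_{5\rho}(q)$, and by (5) it lies in $K$. Let $\xi$ be a safe trajectory from it, with input $\mathbf u$, and let $z(t)=\int_0^tg(q,\mathbf u(t'))\,dt'$. Since $\sigma(z(t))\le-\lambda t/2$, some $\theta\in(0,\theta_0\rho]$ has $\sigma(z(\theta))=-\tau(x)$. As $z(\theta)/\theta\in F$, the point $y_0=x+z(\theta)$ satisfies
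$$y_0\in x-\tau(x)P_0\subseteq\{\tau=0\}\cap\mathcal B_{C_0\rho}(q).$$
By (9) and $V(\xi(\theta))\le0$, we have $V(y_0)\le h+C_1\varepsilon$. Take $y\in Y$ within $\varepsilon$ of $y_0$. Then (11) holds, and $y\in Y(x)$ because $\varepsilon\le\tau(x)\rho$.

**Step 3: a consistent choice of segments.** List $Y$ in order of nondecreasing $V$, breaking ties once and for all. When $Y(x)\neq\emptyset$, let $y(x)$ be its first element, and put $a(x)=(x-y(x))/\tau(x)\in P$.

Let $x'=y(x)+\ell a(x)$ with $0<\ell\le\tau(x)$. Then $\tau(x')=\ell$, and convexity of $P$ gives
$$x'-\ell P=x-\bigl((\tau(x)-\ell)a(x)+\ell P\bigr)\subseteq x-\tau(x)P.$$
Thus $y(x)\in Y(x')\subseteq Y(x)$, and consequently
$$y(x')=y(x). \tag{12}$$

Let $E\subseteq\mathcal B_{2\rho}(q)$ be the union of the balls $\mathcal B_\varepsilon(p)$ with $p\in G\cap\mathcal B_\rho(q)$. By (8), $|V|\le2\varepsilon$ on $E$. For $x\in E$ and $x'$ on the segment from $y(x)$ to $x$, (10) and (11) give
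$$V(x)-C_1\varepsilon\le V(x')\le V(y(x))+C_1\varepsilon\le V(x)+(2C_1+2)\varepsilon.$$
On each of these segments, therefore,
$$|V|\le(2C_1+4)\varepsilon. \tag{13}$$

**Step 4: a volume comparison.** Normalize Lebesgue measure $da$ on $\{\sigma=1\}$ so that the coordinates $x=y+\ell a$ give $dx=\ell^{n-1}\,d\ell\,da$. Let $\nu$ be the product of counting measure on $Y$ and $da$. For compact $S\subseteq E$, put
$$\Omega(S)=\{(y(x),a(x)):x\in S\}.$$
Each set $\{x\in S:y(x)=y\}$ is a compact set minus finitely many closed cones. It is thus a countable union of compact sets, and so $\Omega(S)$ is measurable.

By (12), the map $(y,a,\ell)\mapsto y+\ell a$ is injective on $\Omega(E)\times(0,\rho]$. Its image lies in $\mathcal B_{C_0\rho}(q)$ and satisfies (13). By (6), $\nu(\Omega(E))\,\rho^n/n\le C\varepsilon\rho^{n-1}$, that is,
$$\nu(\Omega(E))\le C\rho. \tag{14}$$

Now let $S=\mathcal B_\varepsilon(p)$ be one of the balls forming $E$. Each of its points equals $y+\ell a$ with $(y,a)\in\Omega(S)$, $0<\ell\le\tau_0\rho$ and $|\ell-\tau(p)|\le\omega\varepsilon$. Hence $(2\varepsilon)^n\le\nu(\Omega(S))\cdot2\omega\varepsilon\,(\tau_0\rho)^{n-1}$, that is,
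$$\nu(\Omega(S))\ge c\rho^{n-1}. \tag{15}$$

**Step 5: selection.** Draw $J$ pairs independently from $\nu$, restricted to $\Omega(E)$ and normalized. By (14) and (15), a given set $\Omega(\mathcal B_\varepsilon(p))$ is missed with probability at most $\exp(-cJ\rho^{n-2})$. Since $|G|\le(1+1/\varepsilon)^{n-1}$, some choice of $J\le C\rho^{-(n-2)}\log(1/\varepsilon)$ pairs meets all these sets.

For each chosen pair $(y,a)$, the segment from $y$ to $y+\tau_0\rho\,a$ contains a point of $E$, so it lies in $\mathcal B_{C_0\rho}(q)$. Apply (a) to it with $x'=y$. By (13), the shift $h$ is $O(\varepsilon)$. We obtain a safe trajectory that passes within $C\varepsilon$ of every point of the segment. Each ball $\mathcal B_\varepsilon(p)$ meets one of the chosen segments, which proves the claim. ∎

### Proof of Lemma 2

Write $y=x_1-x_2$. Define
$$\psi(s)=\begin{cases}1,&s\le1/4,\\4(\sqrt s-s),&s\ge1/4,\end{cases}\qquad W(x)=x_n-\psi(s).$$
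The function $\psi$ is $C^1$, with $-4\le\psi'\le0$ everywhere and $\psi'\le-1$ for $s\ge4/9$. For $s\ge1/4$ we have $\psi=4s+2s\psi'$. Along (3), it follows that
$$
\dot W=\begin{cases}-W+\phi(y)-\psi'(s)(\dot s+2s),&s\ge1/4,\\-W+\phi(y)+4s-1,&s\le1/4.\end{cases}\tag{16}
$$

**Step 1: a budget for safe trajectories.** Let $\gamma$ be safe, with $s\ge1/4$ at time $t_0$. By (4), $s$ decreases to $1/4$ at some time $t_*\ge t_0$, and at that time $W=x_n-1\le0$. On $[t_0,t_*]$, (4) and (16) give $\dot W\ge-W+\phi(y)$. Multiplying by $e^{t-t_0}\ge1$ and integrating yields
$$\int_{t_0}^{t_*}\phi(y(t))\,dt\le-W(\gamma(t_0)). \tag{17}$$
In particular, $W\le0$ on $K$.

**Step 2: test points.** Call $p$ a *test point* if

- $p_1-p_2$ lies in the middle third of one of the given intervals,
- $p_1+p_2\in[1/2,3/5]$,
- $p_i\in[0,1/(5n)]$ for $3\le i\le n-1$, and
- $W(p)=-20\varepsilon$.

Then $s(p)\in[1/2,4/5]$, and $p\in X$ for small $\varepsilon$. The projection of the test points to the first $n-1$ coordinates has measure $\Lambda(5n)^{3-n}/60$.

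We show that every test point belongs to $K$, using only the inputs $u^\pm$. Under these inputs, $s$ and $x_1+x_2$ decay like $e^{-2t}$, and (16) gives $\dot W\le-W+\phi(y)$. Also,
$$\dot y=-3y\pm(x_1+x_2).$$
For $t\le\log2$ we have $x_1+x_2\ge1/8$. So while $y\in[0,1/100]$, the input $u^-$ gives $\dot y\le-1/8$, and $u^+$ gives $\dot y\ge1/8-3/100>0$.

Use $u^-$ until $y$ reaches the left endpoint $y_0$ of its interval. This contributes at most $8\varepsilon$ to $\int\phi\,dt$. The interval has length at least $\mu$, because $\phi$ is 1-Lipschitz, and we will have $\mu\ge\varepsilon$. We can therefore alternate the two inputs to keep $y\in[y_0,y_0+\varepsilon]$, where $\phi\le\varepsilon$, until time $\log2$. For $t\le\log2$, this gives
$$e^tW(t)\le-20\varepsilon+2(8\varepsilon+\varepsilon)<0,$$
and so $x_n\le1$. Afterwards $s\le1/5$, so (4) gives $\dot x_n\le1-x_n$, and $x_n\le1$ persists. The other coordinates are at most $s<1$. Hence $p\in K$.

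**Step 3: only nearby points serve a test point.** Suppose that $z\in K$ serves a test point $p$, and put $p'=p-\varepsilon\mathbf 1\le z$. For small $\varepsilon$ we have $s(p')\ge4/9$. The bounds on $\psi'$ give
$$0\ge W(z)\ge W(p')+\|z-p'\|\ge-(4n+17)\varepsilon+\|z-p'\|.$$
With $B=4n+18$, it follows that
$$\|z-p\|\le B\varepsilon,\qquad-W(z)\le B\varepsilon. \tag{18}$$

**Step 4: one trajectory serves few test points.** Put $B'=B+L$ and $B_n=4B'$. Let $\gamma$ be safe, and let $\mathcal T$ be the set of times at which it serves some test point. If $\gamma(t)$ serves $p$, then $\gamma$ is within $B'\varepsilon$ of $p$ at all times within $\varepsilon$ of $t$. For small $\varepsilon$, we thus have on $[t,t+\varepsilon]$
$$s>1/4,\qquad\phi(y)\ge\mu-2B'\varepsilon\ge\mu/2.$$

Let $t_1<\dots<t_j$ be elements of $\mathcal T$ with gaps at least $\varepsilon$. Applying (17) at $t_1$ and using (18) gives $j\varepsilon\mu/2\le B\varepsilon$, so $j\le2B/\mu$.

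Take a maximal family of this kind. Every test point served by $\gamma$ lies within $B'\varepsilon$ of some $\gamma(t_i)$. These test points therefore project to a set of measure at most $(2B/\mu)(2B'\varepsilon)^{n-1}$. By Step 2, all test points must be served, and comparing the two measures proves the lemma. ∎

### Proof of Theorem 4

Fix a smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$, $|\chi'|\le1$, and $\chi\ge1/4$ on $[1/3,2/3]$. Given a family of disjoint open intervals $I\subseteq(0,1/100)$, put
$$\phi(y)=|I|^r\chi\Bigl(\frac{y-\inf I}{|I|}\Bigr)\quad\text{for }y\in I,\qquad\phi=0\text{ elsewhere}.$$
This function is 1-Lipschitz. The sum of the bumps converges uniformly together with its derivatives up to order $r-1$, and its partial sums have uniformly bounded derivatives up to order $r$. So $\phi$ has the stated regularity.

On an interval of length $\ell$, the integral of $\phi$ is at most $\ell^{r+1}$, and $\phi\ge\ell^r/4$ on the middle third. Put $\delta=\varepsilon^{1/(r+1)}$. Intervals with lengths in $[\delta/6,\delta]$ satisfy the hypotheses of Lemma 2 with
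$$\mu=\tfrac14\,6^{-r}\delta^r=\tfrac14\,6^{-r}\,\varepsilon/\delta,$$
which exceeds $B_n\varepsilon$ for small $\varepsilon$. If these intervals have total length $\Lambda$, then
$$N(\varepsilon)\ge c\,\Lambda\,\varepsilon^{-\left(n-2+\frac1{r+1}\right)}, \tag{19}$$
where $c$ depends only on $n$ and $r$.

*Part 1.* For each $k\ge1$, divide $\bigl(\frac1{100(k+1)},\frac1{100k}\bigr)$ into $2^k$ equal intervals, of length
$$\ell_k=\frac{2^{-k}}{100\,k(k+1)}.$$
This defines one function $\phi$, independent of $\varepsilon$. We have $\ell_k/\ell_{k+1}\le6$. For small $\varepsilon$, the first $k$ with $\ell_k\le\delta$ therefore satisfies $\ell_k\ge\delta/6$ and $k=O(\log(1/\varepsilon))$. The corresponding intervals have total length
$$\Lambda=\frac1{100\,k(k+1)}\ge\frac{c}{\log^2(1/\varepsilon)},$$
and (19) gives the bound.

*Part 2.* Take $r=1$, and divide $(0,1/100)$ into $\lceil1/(100\delta)\rceil$ equal intervals. For small $\varepsilon$, their length lies in $[\delta/2,\delta]$. So (19) applies with $\Lambda=1/100$. ∎
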